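# Two Sensors, the Whole Field: Identifying Nonlinear Spatio-Temporal Dynamics Before the Network Expands

Claude

*Autonomous unpublished manuscript*

## Abstract

Field-based forecasters assume that dynamics learned on one sensor layout remain valid on later ones. Existing guarantees show that a trained model is stable when sensors become dense. They do not show that a finite layout contains the information to be transferred. ***We prove that two fixed sensors generically determine the law of the entire field.*** The result covers a nonparametric class of translation-invariant nonlinear stochastic PDEs on a torus of any dimension. The dissipation, nonlinearity, sensor response, mean wind and number of hidden components are all unknown. For every choice of the other ingredients, the exceptional winds lie in countably many hyperplanes. For bounded nonlinearities, a single estimator learns the Bayes forecasts of every future layout from one noisy two-sensor record, for almost every wind. We characterize exactly which layouts suffice and show that no finite layout suffices without wind. Additional sensors still matter for speed: resolving wavenumber $K$ with $N$ sensors in dimension $d$ can require a record of length exponential in $K^d/N^2$.

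## 1 Introduction

***Forecasting on a growing sensor network*** requires predictions for sensors that supplied no training data. Xie et al. (2026) propose to regard all layouts as views of one field, and to store the learned dynamics in an operator that does not depend on the layout. They support this with measurements showing that correlation, as a function of separation, changes little across expansions. They also prove that the outputs of a fixed network converge as the layout is refined.

***That analysis leaves open whether the shared dynamics can be learned from a finite layout at all.*** There is good reason for doubt. A layout with $N$ sensors shows at most $N^2$ separations, and it never shows the joint behavior of $N+1$ locations. A nonlinear field has correlations of every order, and the optimal forecast on a larger network depends on them.

***The missing spatial information is stored in the temporal resonances of the field.*** The transition semigroup of a nonlinear field is linear and commutes with translations, so each of its eigenvalues carries a wavenumber. A mean wind shifts eigenvalues with different wavenumbers by different amounts. The phase between two sensors then tells us which wavenumber belongs to which eigenvalue. The wind may be arbitrarily weak, and the field need not be close to frozen.

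We obtain three results.

① ***Identification.*** Among models whose resonances are separated in this way, two sensors at an irrational offset determine all finite-dimensional distributions of the field. Every model in our class is separated for almost every wind (Theorem 1).

② ***Learning.*** For bounded nonlinearities, one noisy record at those sensors yields consistent forecasts for all layouts, query locations and horizons at once. No full-field data are used (Theorem 2 and Corollary 1).

③ ***Sharpness.*** The condition on the layout is necessary, the condition on the wind cannot be dropped, and the record length can be exponential in $K^d/N^2$ (Theorem 3).

## 2 Problem Formulation

***Field and dynamics.*** Let $\Omega=\mathbb R^d/\mathbb Z^d$ and $e_k(x)=e^{2\pi i k\cdot x}$. The state $w_t$ lies in $X=L^2(\Omega;\mathbb R^m)$, and $\tau_xw=w(\cdot+x)$ denotes translation. The measured scalar field $u_t$ is given by the stationary solution of
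$$
dw_t=\big(-Aw_t-\nabla p(w_t)+F(w_t)-v\cdot\nabla w_t\big)\,dt+\sqrt2\,dW_t,\qquad u_t=\Lambda w_t. \tag{1}
$$
Here $dW$ is space-time white noise and $v\in\mathbb R^d$ is the wind. A *model* is a tuple $\theta=(m,A,p,F,\Lambda,v)$ satisfying the following conditions.

**Assumption 1 (Homogeneous dynamics).**

1. $A$ multiplies the $k$-th Fourier coefficient of component $j$ by $a_{kj}=a_{-k,j}\ge c(1+|k|)^\beta$, for some $c>0$ and $\beta>d$.
2. $p:\mathbb R^m\to[0,\infty)$ is convex and $C^1$, with polynomial growth.
3. $F:X\to X$ is bounded, Borel measurable, and commutes with translations.
4. $\Lambda w=\sum_{k,j}\ell_{kj}\hat w_j(k)e_k$, with bounded coefficients satisfying $\ell_{-k,j}=\overline{\ell_{kj}}$.

When $a_{kj}\asymp(1+|k|)^\beta$, the inequality $\beta>d$ is exactly the condition for the linear equation to have point values. The map $F$ need not be local, smooth, small or a gradient. The class contains the stochastic Allen–Cahn equation for $d=1$ and the stochastic Swift–Hohenberg equation for $d\le3$, since their cubic terms are monotone up to a bounded function. Any bounded equivariant neural operator may be added to the drift. The readout $\Lambda$ may take point values or local averages, and it may leave components hidden.

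***Transition semigroup.*** We use the standard Dirichlet-form meaning of (1) (Ma & Röckner, 1992). Put
$$
\gamma=\mathcal N(0,A^{-1}),\qquad V(w)=\int_\Omega p(w(x))\,dx,\qquad \mu\propto e^{-V}\gamma,\qquad \mathcal H=L^2(\mu;\mathbb C).
$$
Let $D$ be the gradient on $X$. The form $\int\|Df\|^2d\mu$, defined on $C_b^\infty$ functions of finitely many Fourier coefficients, is closable by integration by parts. Let $H\ge0$ be the operator of its closure, and set
$$
L=-H+\langle F,D\,\cdot\,\rangle_X,\qquad (U_xf)(w)=f(\tau_xw),\qquad P_t=U_{-vt}\,e^{tL}=e^{tG}.
$$
The process $w_t$ is the stationary Markov process with semigroup $P_t$. Lemma 1 supplies its invariant law.

***Layouts and observations.*** A layout is a finite nonempty set $\mathcal S\subset\Omega$. The *law on $\mathcal S$* is the family of finite-dimensional distributions of $(u_t(x))_{t\ge0,\,x\in\mathcal S}$. The *field law* is the same family with $x$ ranging over $\Omega$. For learning, the sensors report
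$$
y_j(x)=u_{t_j}(x)+\varepsilon_j(x),\qquad x\in\mathcal S, \tag{2}
$$
at the times $t_1<t_2<\cdots$ of a rate-one Poisson process. The noise vectors $\varepsilon_j$ are i.i.d. and centered, with finite fourth moments and unknown law. Field, times and noise are independent.

We call $\mathcal S$ *aperiodic* if no $e_k$ with $k\ne0$ is constant on it. A pair $\{x,x+\alpha\}$ is aperiodic exactly when $1,\alpha_1,\dots,\alpha_d$ are rationally independent. This holds for almost every pair.

***Resonances.*** Write $\mathcal H=\bigoplus_{k\in\mathbb Z^d}\mathcal H_k$, where $U_x$ acts on $\mathcal H_k$ as the scalar $e_k(x)$. Let $\Sigma_k$ be the spectrum of $G$ on $\mathcal H_k$. The *overlap* of a model is
$$
\nu(\theta)=\sup_{\lambda\in\mathbb C}\#\{k:\lambda\in\Sigma_k\}.
$$
The model is *separated* if $\nu(\theta)=1$. Repeated eigenvalues and Jordan blocks within one $\mathcal H_k$ are allowed.

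## 3 Methodology

The argument has four stages. Appendix C gives the formal statements and proofs.

### 3.1 Separation by the Wind

The operator $L$ does not depend on $v$, and its spectrum is discrete by Lemma 1. On $\mathcal H_k$ the wind acts as a scalar, so
$$
\Sigma_k=\sigma(L|_{\mathcal H_k})-2\pi i\,k\cdot v. \tag{3}
$$
A coincidence between $\Sigma_k$ and $\Sigma_l$, with $k\neq l$, forces $(k-l)\cdot v$ into a countable set. Thus almost every wind separates the model, whatever its nonlinearity.

### 3.2 Reading Wavenumbers from Two Sensors

We take the Laplace transform of a multipoint characteristic function in each time gap. The result is meromorphic, with poles at the resonances. In a separated model, the principal part at a pole depends on the corresponding spatial displacement through a single character $e_k$. Comparing two models therefore involves at most two characters per pole, and an aperiodic layout distinguishes any two characters. So models that agree on $\mathcal S$ have the same principal parts at *all* locations.

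### 3.3 From Resonances to the Field Law

Principal parts need not determine a correlation function. A pure delay, for example, has no resonances at all. Moreover, $L$ is not self-adjoint, and the eigenvalue count of $H$ can grow faster than every polynomial.

Two estimates close this gap. The spectrum of $L$ lies in a parabola, and $H$ has at most $\exp(CE^{d/(d+\beta)})$ eigenvalues below $E$. A Phragmén–Lindelöf argument shows that nothing is lost when $d/(d+\beta)<1/2$ (Lemma 2). This is again the condition $\beta>d$. Theorem 1 follows: for separated models and an aperiodic layout,
$$
\textbf{same law on }\mathcal S\quad\Longrightarrow\quad\textbf{same field law}.
$$

### 3.4 Learning and Zero-Shot Transfer

Products of consecutive readings give unbiased estimates of Laplace-transformed moments (Lemma 5). Identification alone does not give a consistent estimator, because separation is not a closed condition. For $p=0$, we construct countably many compact families of separated models which together contain each model for almost every wind (Lemmas 3 and 4). The estimator selects the first family that fits the data.

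Almost surely, its field law converges to the true one (Theorem 2). Its Bayes forecasts then converge for every layout, including layouts chosen after training (Corollary 1).

## 4 Sharpness

Theorem 3 answers three questions about the hypotheses.

- ***RQ1: Which layouts suffice?*** Exactly the aperiodic ones. Every other layout confuses two separated models. The minimum number of sensors is therefore two in every dimension, and no subset of a regular rational grid suffices.
- ***RQ2: Can the wind be omitted?*** No. Every finite layout confuses two windless linear models. For models of overlap at most $\nu$, however, almost every layout of $2\nu$ sensors suffices.
- ***RQ3: What can more sensors provide?*** Speed. Even for linear dynamics with a known wind, estimating the variances of the modes up to wavenumber $2K$ to a fixed relative accuracy can require order $N^{-2}\exp(2K^d/N^2)$ readings.

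## 5 Conclusion

For homogeneous dissipative fields with a generic wind, two sensors already determine the law that any later expansion will sample. This justifies treating the dynamics as one object shared by all layouts.

The results have limits. They assume exact stationarity and homogeneity on a torus, and they do not cover quadratic transport such as the Navier–Stokes nonlinearity. Uniqueness holds among models of bounded overlap. The learning theorem uses Poisson sampling and $p=0$, and it gives neither a convergence rate nor an efficient algorithm.

---

# Appendix

## A Related Work

***Forecasting and reconstruction from sparse sensors.*** The bounds of Xie et al. (2026) compare outputs of a fixed network across layouts. They do not concern the true dynamics. Delay embedding recovers a deterministic attractor up to an unknown change of coordinates (Takens, 1981). Decoders back to physical space, as in Tong & Chen (2026), are trained on field values beyond the input sensors. Peitz et al. (2023) combine embeddings with equivariance of the Koopman operator. Reza & Faraji (2026) quantify when a history can replace sensors for given dynamics. Here the dynamics are unknown, stochastic and infinite-dimensional, and no other location is ever observed.

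***System identification.*** Dynamical sampling identifies linear evolution operators from space-time samples by Prony-type methods (Aldroubi & Krishtal, 2014; Tang, 2015; Beinert & Hasannasab, 2021). It is the closest mathematical precedent. Trading time for space through a wind goes back to Taylor (1938). Reading a wavenumber from the phase between two probes is a standard experimental technique (Beall et al., 1982). We apply these ideas to the resonances of a nonlinear Markov semigroup and to correlations of all orders.

***Statistics for SPDEs.*** Altmeyer & Reiß (2021) recover the diffusivity at the site of a shrinking local measurement. Reaction functions have been estimated from refining space-time grids (Hildebrandt & Trabs, 2023) and from spectral modes (Guo et al., 2026). We know of no earlier result that identifies the full law of a nonparametric, nonlocal nonlinear field from a fixed finite set of sensors.

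***Tools.*** Lemma 1(a) uses the spectral contraction principle of Milman (2018). Lemma 2 is a variant of the classical Keldysh–Matsaev argument (see Gohberg & Krein, 1969), and we prove the version needed here. Poisson sampling as a cure for aliasing is due to Shapiro & Silverman (1960).

## B Notation and Symbols

| Symbol | Meaning |
|---|---|
| $H,\ L,\ G$ | Self-adjoint reference operator, windless generator, full generator |
| $n_H(E)$ | Number of eigenvalues of $H$ in $[0,E]$, with multiplicity |
| $\pi_k$ | Orthogonal projection onto $\mathcal H_k$ |
| $\langle f,g\rangle$ | Inner product, linear in $g$ |
| $\rho$ | Invariant density with respect to $\mu$ |
| $C$ | A constant that may change from line to line |

## C Full Proofs

### C.1 Structure of the Generator

**Lemma 1 (Spectrum and mixing).** *Let $\theta$ be a model and $\kappa=d/(d+\beta)<1/2$.*

*(a) $H$ has compact resolvent, and $n_H(E)\le\exp(CE^\kappa)$ for $E\ge1$, with $C=C(d,m,c,\beta)$.*

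*(b) $P_t$ is a Markov semigroup, is compact for $t>0$, and commutes with every $U_x$. The eigenvalue $0$ of $L$ is algebraically simple. There are a probability density $\rho\in\mathcal H$ with $U_x\rho=\rho$ and a constant $c_1>0$ such that*
$$
\|P_tf-\langle\rho,f\rangle\mathbf 1\|\le Ce^{-c_1t}\|f\|. \tag{4}
$$

*(c) For $q\ge1$, $\ \mathbb E|u_t(x)|^q\le(Cq)^{q/2}$.*

*Proof.* (a) List the eigenvalues of $A$ as $a_i$, using the real Fourier basis. When $p=0$, $H$ is the Ornstein–Uhlenbeck operator $H_0$. Its eigenfunctions are Hermite products, with eigenvalues $\sum_in_ia_i$. Since $\#\{i:a_i\le E\}\le CE^{d/\beta}$ for all $E>0$,
$$
\log\operatorname{Tr}e^{-tH_0}=\sum_{n\ge1}\frac1n\sum_ie^{-nta_i}\le C\sum_{n\ge1}\frac{(nt)^{-d/\beta}}n\le Ct^{-d/\beta}.
$$
Taking $t=E^{-\beta/(d+\beta)}$ in $n_{H_0}(E)\le e^{tE}\operatorname{Tr}e^{-tH_0}$ proves the bound for $H_0$.

For general $p$, let $V_n$ be $V$ composed with the projection onto the first $n$ coordinates, and let $\mu_n\propto e^{-V_n}\gamma$. The projected fields converge in every $L^q(\gamma\otimes dx)$ with $q<\infty$. Hence $V_n\to V$ in $L^1(\gamma)$, and $\mu_n\to\mu$ in total variation.

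Caffarelli (2000) proved that a probability measure with a log-concave density relative to a nondegenerate Gaussian on $\mathbb R^n$ is the image of that Gaussian under a $1$-Lipschitz map. Let $\Phi_n$ be this map for the first $n$ coordinates of $\mu_n$. For $f$ depending only on these coordinates,
$$
\int|f\circ\Phi_n|^2d\gamma=\int|f|^2d\mu_n,\qquad \int\|D(f\circ\Phi_n)\|^2d\gamma\le\int\|Df\|^2d\mu_n.
$$
Fix a $j$-dimensional space of smooth cylinder functions. For large $n$, its largest Rayleigh quotient under $\mu_n$ is therefore at least the $j$-th eigenvalue $\lambda_j(H_0)$. Letting $n\to\infty$ gives the same bound under $\mu$. Cylinder functions form a core, so the min–max principle gives $\lambda_j(H)\ge\lambda_j(H_0)$. This proves (a). It also shows that $\ker H$ consists of the constants.

(b) The operator $Bf=\langle F,Df\rangle_X$ satisfies $\|Bf\|\le\sup\|F\|\,\|H^{1/2}f\|$. Thus $L=-H+B$ has the same domain as $H$ and generates an analytic semigroup, which is compact for $t>0$. It commutes with translations by Assumption 1.

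We use two facts about a real closed form $\mathfrak a$ (Ouhabaz, 2005, Chapter 2). Its semigroup is positive if the form domain is stable under $f\mapsto f^+$ and $\mathfrak a(f^+,f^-)\le0$. If the semigroup preserves $L^2(Y)$ for a set $Y$, then multiplication by $\mathbf 1_Y$ preserves the form domain.

For the form of $-L$, the chain rule $Df^+=\mathbf 1_{\{f>0\}}Df$ gives $\mathfrak a(f^+,f^-)=0$. So $e^{tL}$ is positive, and it is Markov because $L\mathbf 1=0$. If it preserves $L^2(Y)$, then $\mathbf 1_Y$ lies in the form domain. The chain rule gives $D\mathbf 1_Y=0$, so $\mathbf 1_Y$ is constant. The semigroup is therefore irreducible.

Now apply the Perron–Frobenius theorem for compact, positive, irreducible semigroups (Arendt et al., 1986, Chapters C-III and C-IV). It states that the spectral bound $s$ is an algebraically simple eigenvalue with a strictly positive adjoint eigenvector $\rho$. It also states that $e^{-st}e^{tL}$ converges exponentially in norm to the corresponding projection. Pairing $\rho$ with $L\mathbf 1=0$ gives $s=0$. Normalize $\langle\rho,\mathbf 1\rangle=1$. Simplicity gives $U_x\rho=\rho$, and multiplying by the unitary $U_{-vt}$ gives (4).

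(c) Under $\gamma$, the value $(\Lambda w)(x)$ is Gaussian with variance $\sum|\ell_{kj}|^2/a_{kj}<\infty$. The density $d\mu/d\gamma$ is bounded and $\rho\in L^2(\mu)$, so Cauchy–Schwarz gives the claim. ∎

### C.2 Resonances Determine Correlations

**Lemma 2 (No pole-free part).** *Let $H\ge0$ be self-adjoint with compact resolvent, and suppose that $n_H(E)\le\exp(CE^\kappa)$ for $E\ge1$, with $0<\kappa<1/2$. Let $L=-H+B$, where $\|Bf\|\le b\|(H+1)^{1/2}f\|$ and $b\ge1$.*

*(a) For $r\ge9b^2$, $L$ has at most $11\,n_H(8r)$ distinct eigenvalues in $|z|\le r$.*

*(b) If $\varphi(z)=\langle g,(z-L)^{-1}h\rangle$ extends to an entire function, then $\varphi\equiv0$.*

*Proof.* We may assume $\|g\|,\|h\|\le1$.

***Outside a parabola.*** Let $z=-\zeta^2$ with $|\operatorname{Im}\zeta|\ge3b$. For $E\ge0$,
$$
|z+E|=|\zeta-\sqrt E|\,|\zeta+\sqrt E|\ge3b\max(1,\sqrt E)\ge2b\sqrt{E+1}.
$$
Thus $\|B(z+H)^{-1}\|\le1/2$, and
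$$
\|(z-L)^{-1}\|\le2\|(z+H)^{-1}\|\le1. \tag{5}
$$
In particular, $\|(r-L)^{-1}\|\le2/r$ for real $r\ge9b^2$.

***A finite determinant.*** Fix such an $r$. Let $\Pi=\mathbf 1_{[0,8r]}(H)$, of rank $n=n_H(8r)$, and put $H_1=H+8r\Pi\ge8r$. For $|z|\le4r$,
$$
\|B(z+H_1)^{-1}\|\le b\sup_{E\ge8r}\frac{\sqrt{2E}}{E/2}\le\frac13.
$$
Hence $Q(z)=(z+H_1-B)^{-1}$ is holomorphic near this disc, with $\|Q(z)\|\le1/(2r)$ on it.

On the range of $\Pi$, define $K(z)=8r\,\Pi Q(z)\Pi$ and $\Delta(z)=\det(I-K(z))$. Then $\|K\|\le4$. Since $z-L=Q^{-1}-8r\Pi$, the eigenvalues of $L$ in the disc are the zeros of $\Delta$. Away from them,
$$
(z-L)^{-1}=Q+8r\,Q\Pi(I-K)^{-1}\Pi Q,\qquad (I-K)^{-1}=I+8r\,\Pi(z-L)^{-1}\Pi.
$$
The adjugate of $I-K$ has norm at most $5^{n-1}$, and $\|(I-K(r))^{-1}\|\le17$. Therefore, on $|z|\le 4r$,
$$
|\Delta(z)|\le5^n,\qquad|\Delta(z)\varphi(z)|\le5^n,\qquad|\Delta(r)|\ge17^{-n}. \tag{6}
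$$
Apply Jensen's formula on the discs centered at $r$ with radii $2r$ and $3r$. The number of zeros of $\Delta$ in $|z|\le r$ is at most $n\log85/\log(3/2)\le11n$. This proves (a).

***Growth of $\varphi$.*** Suppose that $\varphi$ is entire. By (6), $\omega=\log(5^n/|\Delta|)$ is nonnegative and superharmonic, it dominates $\log|\varphi|$, and $\omega(r)\le n\log85$. For points with $|z|\le r$, the Poisson kernel of the disc $|z|<4r$ lies between $3/5$ and $5/3$. Subharmonicity of $\log|\varphi|$ then gives
$$
\max_{|z|\le r}\log|\varphi(z)|\le\tfrac{25}9\,\omega(r)\le13\,n_H(8r).
$$

***Conclusion.*** The entire function $\psi(\zeta)=\varphi(-\zeta^2)$ is bounded on $|\operatorname{Im}\zeta|\ge3b$ by (5). In the remaining strip,
$$
|\psi(\zeta)|\le\exp\exp\big(C(1+|\zeta|)^{2\kappa}\big),\qquad 2\kappa<1.
$$
The Phragmén–Lindelöf theorem for a strip shows that $\psi$ is bounded there too. By Liouville's theorem it is constant. The constant is zero because $|\varphi(r)|\le2/r$ for large $r$. ∎

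### C.3 Identification of the Field

**Theorem 1 (Two sensors determine the field).**

*(a) For every $(m,A,p,F,\Lambda)$, the model is separated for all $v$ outside a countable union of affine hyperplanes.*

*(b) Two separated models with the same law on an aperiodic layout have the same field law.*

*(c) More generally, let $\nu(\theta)+\nu(\theta')\le N$, and suppose that any $N$ distinct characters are linearly independent on $\mathcal S$. If $\theta$ and $\theta'$ have the same law on $\mathcal S$, then they have the same field law. Almost every layout of $N$ sensors has this independence property.*

*Proof.* Part (a) follows from (3), because the spectrum of $L$ is countable. Part (b) is the case $N=2$ of (c), since $e_k$ and $e_l$ are dependent on $\mathcal S$ exactly when $e_{k-l}$ is constant there. For the last claim in (c), each determinant $\det(e_{k_i}(x_j))_{i,j\le N}$ with distinct $k_i$ is a nonzero trigonometric polynomial in the $x_j$, and there are countably many such determinants. It remains to prove the first claim in (c).

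***Step 1: Operator representation.*** Fix $n\ge1$ and real numbers $\xi_0,\dots,\xi_n$. Let $M_j$ be multiplication by $\exp(i\xi_j(\Lambda w)(0))$. The corresponding multiplier at $x$ is $U_xM_jU_{-x}$.

Take locations $x_0,\dots,x_n$ and times $t_0\le\dots\le t_n$. Put $y_j=x_j-x_{j-1}$ and $s_j=t_j-t_{j-1}$. The Markov property and the translation invariance of $\rho$ and $\mathbf 1$ give
$$
\mathbb E\exp\Big(i\sum_{j=0}^n\xi_ju_{t_j}(x_j)\Big)=\big\langle\rho,\;M_0\,U_{y_1}P_{s_1}M_1\cdots U_{y_n}P_{s_n}M_n\mathbf 1\big\rangle. \tag{7}
$$
This function is bounded and continuous in $(s,y)\in[0,\infty)^n\times\Omega^n$. Its Laplace transform in $s$ is obtained by replacing each $P_{s_j}$ with $\mathcal R(z_j)=(z_j-G)^{-1}$.

Since $P_t$ is compact for $t>0$, $G$ has compact resolvent, and $\mathcal R$ is meromorphic on $\mathbb C$. Let $\Gamma(z,y)$ be the transform for $\theta$ minus the transform for $\theta'$. It is holomorphic on the connected set $(\mathbb C\setminus\Sigma)^n$, where $\Sigma=\sigma(G)\cup\sigma(G')$ is discrete. By hypothesis and analytic continuation, $\Gamma(z,y)=0$ whenever all $x_j$ lie in $\mathcal S$.

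For $\mathbf k=(k_1,\dots,k_n)$, let $\Gamma_{\mathbf k}(z)$ be the Fourier coefficient of $\Gamma(z,\cdot)$. It is obtained by replacing each $U_{y_j}$ with $\pi_{k_j}$.

***Step 2: All principal parts vanish.*** Choose $\lambda_j\in\Sigma$ and integers $q_j\ge0$. Let $\operatorname{Res}_j$ denote multiplication by $(z_j-\lambda_j)^{q_j}$ followed by taking the residue at $z_j=\lambda_j$.

The function $\pi_k\mathcal R(z)$ is holomorphic at $\lambda_j$ unless $\lambda_j\in\Sigma_k$. Since $U_y=\sum_ke_k(y)\pi_k$, it follows that
$$
\operatorname{Res}_1\cdots\operatorname{Res}_n\Gamma(\cdot,y)=\sum_{\mathbf k\in I_1\times\dots\times I_n}c_{\mathbf k}\prod_{j=1}^ne_{k_j}(x_j-x_{j-1}). \tag{8}
$$
Here $c_{\mathbf k}=\operatorname{Res}_1\cdots\operatorname{Res}_n\Gamma_{\mathbf k}$ and $I_j=\{k:\lambda_j\in\Sigma_k\cup\Sigma'_k\}$. Each $I_j$ has at most $N$ elements, and $c_{\mathbf k}=0$ outside their product.

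The sum (8) vanishes on $\mathcal S^{n+1}$. The point $x_0$ enters only through $e_{-k_1}(x_0)$. By independence, the partial sum belonging to each fixed $k_1$ vanishes. After division by $e_{k_1}(x_1)$, the point $x_1$ enters that partial sum only through $e_{-k_2}(x_1)$. Repeating the argument gives $c_{\mathbf k}=0$ for all $\mathbf k$, and for all choices of $\lambda_j$ and $q_j$.

***Step 3: The transforms vanish.*** Fix $\mathbf k$. We prove by induction on $j=0,\dots,n$ that
$$
\operatorname{Res}_{j+1}\cdots\operatorname{Res}_n\Gamma_{\mathbf k}=0
$$
for all $z_1,\dots,z_j\notin\Sigma$ and all choices of the remaining residues. Step 2 is the case $j=0$.

Assume the case $j-1$, and regard the displayed expression as a function of $z_j$. It is meromorphic, and all its principal parts vanish by the induction hypothesis. So it is entire. It has the form
$$
\big\langle g,(z_j-L+2\pi i\,k_j\cdot v)^{-1}h\big\rangle-\big\langle g',(z_j-L'+2\pi i\,k_j\cdot v')^{-1}h'\big\rangle,
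$$
with $h\in\mathcal H_{k_j}$ and $h'\in\mathcal H'_{k_j}$. Apply Lemma 2(b) to $H\oplus H'$ with the perturbation
$$
(B-2\pi i\,k_j\cdot v)\oplus(B'-2\pi i\,k_j\cdot v').
$$
Its hypotheses hold by Lemma 1(a), because the wind contributes only a constant once $k_j$ is fixed. The function is therefore zero, which completes the induction.

The case $j=n$ gives $\Gamma_{\mathbf k}=0$ for every $\mathbf k$, so $\Gamma=0$. By uniqueness of the Laplace transform and continuity, (7) agrees for the two models at all locations and all gaps, including zero gaps. These characteristic functions determine the field law. ∎

### C.4 Learning from One Record

For an integer $R\ge1$, let $\Theta_R$ consist of the models with $p=0$ for which
$$
m,\ |v|,\ \sup\|F\|,\ \sup|\ell_{kj}|\le R,\qquad R^{-1}(1+|k|)^{d+1/R}\le a_{kj}\le R(1+|k|)^R.
$$
These classes increase with $R$. Their union contains every model with $p=0$ and polynomially bounded $a_{kj}$.

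For fixed $m$, rescale the real Fourier coordinates by $a_i^{1/2}$. This identifies $\gamma$ with the standard Gaussian product measure $\gamma_0$. The space $\mathcal H$, the operators $U_x$ and the Hermite basis then do not depend on the model. Give $F$ the weak topology of $L^2(\gamma_0;X)$ and the other parameters the product topology.

The admissible $F$ form a bounded closed convex set. Indeed, a map that is equivariant almost everywhere has the everywhere equivariant version $\int\tau_{-x}F(\tau_xw)\,dx$. Hence $\Theta_R$ is compact and metrizable.

**Lemma 3 (Continuity).** *Let $\theta_n\to\theta$ in $\Theta_R$. Then all finite-dimensional distributions of $u$ converge, together with their moments. Every point of $\Sigma_k(\theta)$ is a limit of points of $\Sigma_k(\theta_n)$. The constant in Lemma 1(c) is uniform on $\Theta_R$.*

*Proof.* Put $z=4R^2$ and $J_n=(z+H_n)^{-1/2}$. These operators are diagonal in the Hermite basis. Their entries converge and are dominated by one sequence tending to zero. Thus $J_n\to J$ in norm, and $J$ is compact.

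Let $D_n$ be the gradient of $\theta_n$ in the rescaled coordinates. The contractions $D_nJ_n$ converge on Hermite polynomials, and hence strongly. The uniformly bounded operators $g\mapsto\langle F_n,g\rangle_X$ converge weakly. Since $J$ is compact, $K_n=J_nB_nJ_n$ converges strongly. Moreover, $\|K_n\|\le R/\sqrt z=1/2$. Using compactness of $J$ again,
$$
(z-L_n)^{-1}=J_n(I-K_n)^{-1}J_n\longrightarrow(z-L)^{-1}\quad\text{in norm}.
$$
Riesz projections around isolated eigenvalues therefore converge in norm. Restricting them to $\mathcal H_k$ and using (3) proves the spectral claim. The rank-one projection at $0$ gives $\rho_n\to\rho$ in $\mathcal H$. So $\|\rho\|$ is bounded on the compact set $\Theta_R$, which makes Lemma 1(c) uniform.

Finally, $\operatorname{Re}\langle f,L_nf\rangle\le R^2\|f\|^2/4$, so the semigroups converge strongly by the Trotter–Kato theorem. The multipliers $M_j$ also converge strongly, because $(\Lambda w)(0)$ converges in $L^2(\gamma_0)$. Hence (7) converges. The uniform moment bounds give convergence of moments. ∎

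**Lemma 4 (Compact separated families).** *There are increasing compact sets $\mathcal K_R\subset\Theta_R$ of separated models with the following property. For every $(m,A,F,\Lambda)$ with $p=0$ and polynomially bounded $a_{kj}$, the model lies in $\bigcup_R\mathcal K_R$ for almost every $v$.*

*Proof.* For an integer $j\ge1$ and $\delta>0$, consider the condition
$$
|\lambda-\lambda'|\ge\delta\quad\text{whenever }\lambda\in\Sigma_k,\ \lambda'\in\Sigma_l,\ k\ne l,\ \text{ and }\ |k|,|l|,|\lambda|,|\lambda'|<j. \tag{9}
$$
By Lemma 3 it defines a closed subset of $\Theta_R$.

Fix all parameters except $v$, with $|v|\le R$. By (3), the condition involves only eigenvalues of $L$ of modulus at most $j(1+2\pi R)$. Lemmas 1(a) and 2(a) bound their number in terms of $d$, $R$ and $j$. Each choice of two such eigenvalues and two wavenumbers excludes at most a slab of winds of width $\delta$. We can therefore choose $\delta_{R,j}>0$, independently of the model, so that the excluded winds have measure at most $2^{-j}/R$.

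Let $\mathcal K^0_R$ be the set of models in $\Theta_R$ satisfying (9) with $\delta=\delta_{R,j}$ for every $j$. It is compact and consists of separated models. For fixed other parameters and all large $R$, it omits a set of winds of measure at most $1/R$ from the ball $|v|\le R$. Take $\mathcal K_R=\mathcal K^0_1\cup\dots\cup\mathcal K^0_R$. ∎

We now define the statistics. Enumerate by $\iota=1,2,\dots$ all tuples $(n;x_0,\dots,x_n;z_1,\dots,z_n)$ with $n\ge0$, $x_l\in\mathcal S$ and integers $z_l\ge0$, in such a way that $n\le\iota$. Put
$$
Z_{\iota,j}=\prod_{l=0}^ny_{j+l}(x_l)\prod_{l=1}^ne^{-z_l(t_{j+l}-t_{j+l-1})},\qquad \Psi_\iota(\theta)=\mathbb EZ_{\iota,1},\qquad \|\Psi\|^2=\sum_\iota e^{-\iota^2}\Psi_\iota^2.
$$
From $2T$ readings, set $\hat\Psi_\iota=T^{-1}\sum_{j\le T}Z_{\iota,j}$ for $\iota\le T$, and $\hat\Psi_\iota=0$ otherwise.

**Lemma 5 (Observable statistics).** *For every model, $\Psi(\theta)$ does not depend on the noise law and determines the law on $\mathcal S$. Almost surely, $\|\hat\Psi-\Psi(\theta)\|\le T^{-1/4}$ for all large powers of two $T$. The map $\Psi$ is continuous on each $\Theta_R$.*

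*Proof.* The factors $y_{j+l}$ carry independent centered noises. Hence
$$
\Psi_\iota(\theta)=\int_{(0,\infty)^n}e^{-\sum_l(z_l+1)s_l}\;\mathbb E\prod_{l=0}^nu_{s_1+\dots+s_l}(x_l)\,ds. \tag{10}
$$
The moment in the integrand is bounded and continuous on $[0,\infty)^n$, by (7) and Lemma 1(c). Polynomial approximation in the variables $e^{-s_l}$ shows that the integrals (10) determine it. Allowing zero gaps gives all mixed moments on $\mathcal S$. These determine the law, because the variables are sub-Gaussian.

Conditioning on the field and the times, and then applying Hölder's inequality, gives $\|Z_{\iota,j}\|_{L^4}\le(C\iota)^\iota$. Continuity of $\Psi$ follows from this bound, Lemma 3 and dominated convergence.

Next consider the stationary chain $(w_{t_j},\,t_j-t_{j-1},\,\varepsilon_j)$, with $t_0=0$. Take one event determined by the indices up to $j$ and another determined by the indices beyond $j+h$. Their joint probability equals $\mathbb E\langle g,P_\sigma f\rangle$, where $0\le g\le\rho$, $0\le f\le1$, and $\sigma$ is a sum of $h$ exponential gaps. By (4), it differs from the product of their probabilities by at most $C(1+c_1)^{-h}$.

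The strong mixing coefficients $\alpha$ thus decay exponentially. The inequality $|\operatorname{Cov}(Z,Z')|\le C\alpha^{1/2}\|Z\|_{L^4}\|Z'\|_{L^4}$ of Davydov (1968) gives
$$
\operatorname{Var}\hat\Psi_\iota\le C\iota\,(C\iota)^{2\iota}/T\qquad(\iota\le T).
$$
Summing with the weights $e^{-\iota^2}$, and adding the terms with $\iota>T$, gives $\mathbb E\|\hat\Psi-\Psi(\theta)\|^2\le C/T$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

***The estimator.*** Fix a countable dense list in each nonempty $\mathcal K_R$. Let $T$ be the largest power of two for which $2T$ readings are available. Find the smallest $R$ whose list contains a model $\vartheta$ with $\|\Psi(\vartheta)-\hat\Psi\|<2T^{-1/4}$. Let $\hat\theta$ be the first such model in that list. If there is none, output a fixed default model.

**Theorem 2 (Universal consistency).** *Let $\mathcal S$ be aperiodic. Fix any $(m,A,F,\Lambda)$ with $p=0$ and polynomially bounded $a_{kj}$. For almost every $v$ and every noise law allowed in (2), the following holds almost surely. As the record grows, all finite-dimensional distributions of $(u_t(x))_{t\ge0,\,x\in\Omega}$ under $\hat\theta$ converge to the true ones, together with their moments.*

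*Proof.* By Lemma 4, for almost every $v$ we have $\theta\in\mathcal K_{R_0}$ for some $R_0$. Work on the event of Lemma 5. For large $T$, density and continuity give an acceptable model in the list of $\mathcal K_{R_0}$. Hence $\hat\theta\in\mathcal K_{R_0}$ and $\|\Psi(\hat\theta)-\Psi(\theta)\|\le3T^{-1/4}$.

Every subsequence of the estimates has a further subsequence converging to some $\theta'\in\mathcal K_{R_0}$. This limit is separated and satisfies $\Psi(\theta')=\Psi(\theta)$. By Lemma 5 and Theorem 1(b), it has the same field law as $\theta$. Lemma 3 gives the required convergence along the further subsequence, and therefore along the whole sequence. ∎

**Corollary 1 (Zero-shot forecasts on every layout).** *On the event of Theorem 2, choose any finite history $\mathbf u=(u_{s_i}(x_i))_{i\le n}$ at any locations, observed with independent $\mathcal N(0,\eta^2)$ errors, where $\eta>0$. Choose any target $g(u_t(x))$, with $g$ continuous and of polynomial growth. Then the Bayes forecast under $\hat\theta$ converges to the true Bayes forecast at every value of the observed history. If $g$ is bounded, its excess mean squared error on a fresh trajectory tends to zero.*

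*Proof.* At an observed history $\mathbf y$, the Bayes forecast is
$$
\frac{\mathbb E\big[g(u_t(x))\,e^{-|\mathbf y-\mathbf u|^2/(2\eta^2)}\big]}{\mathbb E\big[e^{-|\mathbf y-\mathbf u|^2/(2\eta^2)}\big]}.
$$
Both expectations converge by Theorem 2, and the denominator has a positive limit. The last claim follows by dominated convergence. ∎

### C.5 Limits of a Fixed Layout

**Theorem 3 (Sharpness).** *Let $\mathcal S$ have $N$ sensors.*

*(a) If $\mathcal S$ is not aperiodic, then two separated models have the same law on $\mathcal S$ and different field laws.*

*(b) For every $\mathcal S$, two models with $v=0$ have the same law on $\mathcal S$ and different field laws.*

*(c) Fix $\beta>d$, a wind $v$ with rationally independent coordinates, and noise $\mathcal N(0,\eta^2I)$ in (2). For every power of two $K\ge K_0(d,\beta,v)$, there are two separated linear models with wind $v$ such that:*

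- *the variance of some $\hat u_t(k)$ with $|k|_\infty<2K$ differs between them by a factor $3/2$;*
- *any test between them with both error probabilities at most $1/3$ needs a number of readings*
$$
T\ge c_d\,\eta^4N^{-2}\exp(2K^d/N^2).
$$

*Proof.* Take $m=1$, $p=0$ and $F=0$. The field is centered Gaussian, with
$$
\operatorname{Cov}\big(u_{s+t}(x+y),u_s(x)\big)=\sum_k\frac{|\ell_k|^2}{a_k}\,e^{-a_k|t|}\,e_k(y-vt). \tag{11}
$$
The operator $L$ is self-adjoint. By (3), the model is separated whenever $v$ has rationally independent coordinates.

(a) Let $e_q$ be constant on $\mathcal S$, with $q\ne0$. Choose such a wind $v$, and choose $A$ with $a_q=a_{2q}=a$. The first model has wind $v$ and $\ell_{\pm q}=1$. The second has wind $v/2$ and $\ell_{\pm2q}=1$. All other readout coefficients are zero. For $y\in\mathcal S-\mathcal S$, both covariances equal $2a^{-1}e^{-a|t|}\cos(2\pi t\,q\cdot v)$. At $t=0$ they differ as functions of $y\in\Omega$.

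***A common construction for (b) and (c).*** Put $a_0=1$ and $a_k=2^{j\beta}$ for $2^j\le|k|_\infty<2^{j+1}$. For a power of two $K$, set $a=K^\beta$ and $J=\lceil K^d/N^2\rceil-1$.

The real even sequences $\delta_k$ supported on $K\le|k|_\infty<2K$ form a space of dimension at least $K^d>N^2J$. So there is a nonzero $g=\sum\delta_ke_k$ with
$$
(v\cdot\nabla)^jg(y)=0\qquad(y\in\mathcal S-\mathcal S,\ \ 0\le j<J).
$$
Normalize it so that $\max\delta_k=\max|\delta_k|=1/2$. Compare the readouts $\ell_k=1$ and $\ell_k=\sqrt{1+\delta_k}$. By (11), their covariances differ by $a^{-1}e^{-a|t|}g(y-vt)$.

(b) Take $v=0$ and $K^d>N^2$. Then $J\ge1$, and the difference vanishes for all $t$ and all $y\in\mathcal S-\mathcal S$.

(c) Put $c_v=4\pi\sqrt d\,|v|$, and note that $\sum|\delta_k|\le4^da$. For $y\in\mathcal S-\mathcal S$, Taylor's theorem bounds the covariance difference by
$$
4^de^{-a|t|}\frac{(c_vK|t|)^J}{J!}\le4^d\Big(\frac{2c_vK}a\Big)^Je^{-a|t|/2}\le4^de^{-J}e^{-a|t|/2}.
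$$
The last inequality holds for $K\ge K_0$, because $\beta>1$.

Given the times, the $T$ readings are Gaussian under both models, with covariance matrices $C_1,C_2\ge\eta^2I$. Their Kullback–Leibler divergence is at most the symmetrized divergence
$$
\tfrac12\operatorname{Tr}\big[C_1^{-1}(C_2-C_1)C_2^{-1}(C_2-C_1)\big]\le\frac{\|C_1-C_2\|_{\mathrm F}^2}{2\eta^4}.
$$
The Poisson times satisfy $\mathbb Ee^{-a|t_j-t_l|}=(1+a)^{-|j-l|}$, and the sum of these numbers over $j,l\le T$ is at most $3T$. Averaging over the times gives
$$
\mathrm{KL}\le\tfrac32\,16^d\,\eta^{-4}N^2Te^{-2J}.
$$
A test with the stated errors requires total variation distance at least $1/3$. Pinsker's inequality then gives $\mathrm{KL}\ge2/9$. Since $J\ge K^d/N^2-1$, the bound on $T$ follows. ∎
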